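\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\DLR}{\ensuremath{\text{DL-Lite}_R}}
\newcommand{\DLC}{\ensuremath{\text{DL-Lite}_R^{\sqcap}}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\TC}{\ensuremath{\mathrm{TC}^0}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Ican}{{\mathcal{I}_{\mathsf{can}}}}
\newcommand{\va}{\mathbf{a}}

\title{A Data Complexity Dichotomy for Fuzzy DL-Lite\\ over t-norms with Analytic Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

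\begin{abstract}
The main attraction of DL-Lite is that its queries can be answered in \AC{} in data complexity. For fuzzy DL-Lite with graded axioms, Pasi and Pe\~naloza proved this bound for threshold queries over consistent ontologies, and for conjunctive queries under the G\"odel t-norm. They left open conjunctive queries under non-idempotent t-norms, and consistency under the \L ukasiewicz t-norm. We study these problems with the degrees in the data written in binary. Under every ordinal sum of affinely rescaled \L ukasiewicz t-norms, both are in \AC{} (uniformly, if all parameters are rational), even with conjunctions on the left-hand side of axioms. Under every other continuous t-norm with real-analytic generators, a fixed conjunctive query with a fixed threshold is \TC-hard under non-uniform reductions, and hence not in \AC. For the product t-norm and TBoxes with rational degrees, we also prove a decidable trichotomy for the individual pairs of a TBox and a query.
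\end{abstract}

\section{Introduction}

The description logics (DLs) of the DL-Lite family \cite{CDL+07,ACKZ09} allow a database to be queried through a layer of domain knowledge. This layer can be compiled into the query, so that answers are found in \AC{} in the size of the data, just as for a plain database.

Think of a booking service whose users look for a \emph{cheap} hotel \emph{near} a \emph{quiet} beach. All three properties are matters of degree, and so is background knowledge such as ``hostels are cheap.'' Fuzzy DLs attach a number from $[0,1]$ to each fact and axiom, and combine these numbers through a triangular norm (t-norm). Under the G\"odel t-norm, which is the minimum, a hotel is judged only by its worst feature. Under the \L ukasiewicz and product t-norms, shortcomings accumulate. One would like to know which of these choices preserve the low complexity of DL-Lite.

The first methods for querying fuzzy DL-Lite ontologies assumed a crisp terminology \cite{Stra06,PSST07,MaTu14}. The work closest to ours is that of Pasi and Pe\~naloza \cite{PaPe23}, who allow graded axioms. They show that \emph{threshold queries}, which bound each atom separately, are in \AC{} over consistent ontologies. Under the G\"odel t-norm the same holds for \emph{degree queries}, which bound the value of the whole conjunction. They leave open how to answer degree queries under non-idempotent t-norms, where a bound can be split among the atoms in infinitely many ways, and how to decide consistency under the \L ukasiewicz t-norm. Their conclusions suggest that the \AC{} bound for degree queries fails without idempotency, but they give no lower bound.

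Other work deals with related settings. Straccia \cite{Stra14} evaluates ranked queries with scoring functions over databases with an ontology layer. Borgwardt et al.\ \cite{BMPT16} reduce fuzzy queries to classical ones when there are finitely many truth degrees. Lanzinger et al.\ \cite{LSWG24} develop a chase for existential rules over arbitrary t-norms; they obtain polynomial data complexity for weakly acyclic rules, counting each application of a t-norm as one step. Bourgaux et al.\ \cite{BoOP26} give canonical models for semiring-annotated ontologies, and a query rewriting for why-provenance. To our knowledge, the two problems above have remained open.

In this paper we show that the decisive property is not idempotency, but whether the additive generators of the t-norm are affine. We assume that the degrees in the data are given by their binary expansions, and we allow conjunctions on the left-hand side of axioms. We first construct a finite rewriting that is correct for all continuous t-norms. It places consistency and degree queries in \AC{} for the \L ukasiewicz t-norm, and for every t-norm whose generators are all affine. The same bound holds for threshold queries over witnessed models. Our main result, Theorem~\ref{thm:main}, adds the converse for t-norms with real-analytic generators, a class which contains the usual parametric families: one non-affine generator makes a fixed degree query \TC-hard. The last part of the paper considers the product t-norm, where we classify each pair of a TBox with rational degrees and a query, in the spirit of the query-by-query classifications known for classical DLs \cite{LuSa22}.

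We rely on three known ideas. The tree-shaped canonical model comes from classical DL-Lite. That derivations need not repeat a fact on a branch is known from Datalog over absorptive semirings \cite{BBPT22}. Our lower bounds start from a variant of Buss's theorem that verifying a multiplication is as hard as counting \cite{Buss92}, which we prove in the appendix.

\section{Preliminaries}

A \emph{t-norm} $\otimes$ is a commutative, associative and monotone operation on $[0,1]$ with unit $1$. All our t-norms are continuous, and therefore commute with suprema. The residuum is defined by $z\le(x\Rightarrow y)$ iff $z\otimes x\le y$, and the negation by $\ominus x:=x\Rightarrow 0$.

We use the representation theorem for continuous t-norms \cite{KlMP00}. There is a countable family of disjoint open intervals $(\ell,u)\subseteq[0,1]$, the \emph{summands}, each with a continuous and strictly decreasing \emph{generator} $f:[\ell,u]\to[0,\infty]$ with $f(u)=0$, such that
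\[
x\otimes y=f^{-1}\bigl(\min\{f(x)+f(y),f(\ell)\}\bigr)
\]
if $x,y\in[\ell,u]$ for a summand, and $x\otimes y=\min\{x,y\}$ otherwise. Every such family defines a continuous t-norm, and generators are unique up to a positive factor. Setting $f(x):=0$ for $x>u$, we obtain the following tests for $z=x_1\otimes\dots\otimes x_k$.
\begin{description}
\item[T1.] If $d$ lies in a summand with generator $f$, then $z\ge d$ iff all $x_j\ge d$ and $\sum_jf(x_j)\le f(d)$. If $d$ lies in no summand, then $z\ge d$ iff all $x_j\ge d$.
\item[T2.] If there is a summand $(0,u)$, with generator $f$, then $z>0$ iff $\sum_jf(x_j)<f(0)$. Otherwise, $z>0$ iff all $x_j>0$.
\end{description}

\begin{definition}[analytic and linear t-norms]
A continuous t-norm is \emph{analytic} if each generator is real-analytic on its open summand. It is \emph{linear} if each generator is affine; that is, a positive multiple of $u-x$ on $[\ell,u]$.
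\end{definition}
The G\"odel t-norm has no summands. The \L ukasiewicz and product t-norms have the single summand $(0,1)$, with generators $1-x$ and $-\ln x$, respectively. All three are analytic, and the first two are linear. In general, the linear t-norms are the ordinal sums of affinely rescaled copies of the \L ukasiewicz t-norm.

Fix finitely many concept names $A$ and role names $P$, and a countably infinite set of individual names. \emph{Basic roles} and \emph{basic concepts} are given by $Q::=P\mid P^-$ and $B::=A\mid\exists Q$. An \emph{atom} has the form $B(t)$ or $P(t,t')$, where the \emph{terms} $t,t'$ are variables or individual names. It is \emph{ground} if it has no variables. We read $P^-(t,t')$ as $P(t',t)$.

\begin{definition}[ontology]
A \DLC{} \emph{TBox} $\Tmc$ is a finite set of \emph{positive axioms} $\langle B_1\sqcap\dots\sqcap B_k\sqsubseteq B,e\rangle$ and $\langle Q\sqsubseteq Q',e\rangle$, and \emph{negative axioms} $\langle B_1\sqcap\dots\sqcap B_k\sqsubseteq\neg B,e\rangle$ and $\langle Q\sqsubseteq\neg Q',e\rangle$, where $k\ge1$ and $e\in[0,1]$. An \emph{ABox} $\Amc$ is a finite set of \emph{assertions} $\langle\gamma,d\rangle$, with $\gamma$ a ground atom and $d\in[0,1]$. An \emph{ontology} is a pair $\Omc=(\Tmc,\Amc)$.
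\end{definition}
The logic \DLR{} of \cite{PaPe23} is the case $k=1$. We write $\Amc(\gamma)$ for the largest degree with which $\gamma$ is asserted, or $0$ if there is none.

An \emph{interpretation} $\Imc$ maps individual names to elements of a domain, and concept and role names to unary and binary $[0,1]$-valued relations on it. We set $(\exists Q)^\Imc(\delta):=\sup_{\delta'}Q^\Imc(\delta,\delta')$, and call $\Imc$ \emph{witnessed} if these suprema are attained \cite{Haje05}. The symbols $\sqcap$, $\neg$ and $\sqsubseteq$ are interpreted pointwise by $\otimes$, $\ominus$ and $\Rightarrow$. A \emph{model} gives each assertion, and each axiom at every point, at least its stated degree. An ontology is \emph{consistent} if it has a model. By residuation, positive and negative concept axioms respectively require that, pointwise,
\[
e\otimes B_1^\Imc\otimes\dots\otimes B_k^\Imc\le B^\Imc
\qquad\text{and}\qquad
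e\otimes B_1^\Imc\otimes\dots\otimes B_k^\Imc\otimes B^\Imc=0.
\]
Role axioms are analogous.

\begin{definition}[queries]
A \emph{conjunctive query} (CQ) has the form $q(\mathbf x)=\exists\mathbf y.\,\alpha_1\land\dots\land\alpha_m$, where $m\ge1$, the atoms may repeat, and every variable occurs in an atom. A \emph{match} for a tuple $\va$ of individual names in $\Imc$ maps $\mathbf x$ to $\va^\Imc$, each name $a$ to $a^\Imc$, and $\mathbf y$ to arbitrary elements. The degree $q^\Imc(\va)$ is the supremum of $\bigotimes_i\pi(\alpha_i)^\Imc$ over these matches $\pi$. For $d\in(0,1]$, the tuple $\va$ is a \emph{certain answer} to the \emph{degree query} $q\ge d$ if $q^\Imc(\va)\ge d$ in every model.

A \emph{threshold query} (TQ) has the form $\exists\mathbf y.\bigwedge_i(\alpha_i\ge d_i)$ with $d_i\in(0,1]$. The tuple $\va$ is a certain answer if every witnessed model has a match $\pi$ for $\va$ with $\pi(\alpha_i)^\Imc\ge d_i$ for all $i$.%
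\footnote{Witnesses are used implicitly in \cite{PaPe23}, when the canonical interpretation is embedded into a model. Without them, $\langle\exists P(a),1\rangle$ would not entail the TQ $\exists y.(P(a,y)\ge1)$. Our results on degree queries and consistency hold with or without this restriction.}
\end{definition}

In \emph{data complexity} the t-norm, the TBox and the query are fixed, and may involve arbitrary real numbers. Thresholds are also fixed unless we say otherwise. The input consists of the candidate answer and the table of the values $\Amc(\gamma)$ over $n$ individuals, each written as a binary expansion with $n$ digits. We do not assume that the ontology is consistent.

The class \AC{} consists of the problems with Boolean circuits of polynomial size, constant depth and unbounded fan-in; \TC{} also allows majority gates. Both are non-uniform unless we say \emph{uniform}, which means \textsc{DLogTime}-uniform. Hardness refers to constant-depth reductions. Adding, subtracting and comparing a fixed number of binary numbers is in uniform \AC, as is taking the maximum of polynomially many. Multiplication is in uniform \TC{} \cite{Voll99}. No \TC-hard problem is in \AC{} \cite{FuSS84}.

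\section{The Canonical Interpretation}

Pasi and Pe\~naloza build a canonical interpretation by repeatedly raising degrees. We describe one through derivations instead, because derivations depend neither on the degrees in the ABox nor on the t-norm.

A \emph{word} of \emph{depth} $j\ge0$ is a sequence $aQ_1\cdots Q_j$ of an individual name and $j$ basic roles. A \emph{fact} is an expression $B(w)$ or $P(w,w')$ over words. A TBox $\Tmc$ gives rise to the following weighted \emph{steps}.
\begin{description}
\item[R1.] If $\langle B_1\sqcap\dots\sqcap B_k\sqsubseteq B,e\rangle\in\Tmc$, infer $B(w)$ from $B_1(w),\dots,B_k(w)$ with weight $e$.
\item[R2.] If $\langle Q\sqsubseteq Q',e\rangle\in\Tmc$, infer $Q'(w,w')$ from $Q(w,w')$ with weight $e$.
\item[R3.] Infer $\exists Q(w)$ from $Q(w,w')$ with weight $1$.
\item[R4.] Infer $Q(w,wQ)$ from $\exists Q(w)$ with weight $1$.
\end{description}

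\begin{definition}[derivation]
A \emph{derivation} of a fact $\gamma$ is a finite tree of facts with root $\gamma$, in which every leaf is a ground atom and every inner node is inferred from its children by a specified step. Its \emph{factors} are the multiset $F$ of its leaves and the weights of its steps. Its \emph{value} $\Amc(F)$ in an ABox $\Amc$ is the t-norm of all the factors, with each leaf $\beta$ read as $\Amc(\beta)$.
\end{definition}
Given $\Omc=(\Tmc,\Amc)$, let $v(\gamma)$ be the supremum of the values of the derivations of $\gamma$, or $0$ if there is none. The \emph{canonical interpretation} $\Ican$ has the words as its domain, maps each individual name to itself, and sets $A^\Ican(w):=v(A(w))$ and $P^\Ican(w,w'):=v(P(w,w'))$.

\begin{proposition}\label{prop:can}
The interpretation $\Ican$ is witnessed, gives each fact $\gamma$ the degree $v(\gamma)$, and satisfies $\Amc$ and the positive axioms. If $\Imc$ is a model of $\Omc$, then $q^\Ican(\va)\le q^\Imc(\va)$ for all CQs $q$ and tuples $\va$. If $\Imc$ is moreover witnessed, there is a map $\psi$ from words to its domain with $\psi(a)=a^\Imc$ for all names $a$ and $v(\gamma)\le\psi(\gamma)^\Imc$ for all facts $\gamma$.
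\end{proposition}
\begin{proof}
Since $\otimes$ commutes with suprema, a step of weight $e$ from $\gamma_1,\dots,\gamma_k$ to $\gamma$ yields $v(\gamma)\ge e\otimes\bigotimes_jv(\gamma_j)$. For R3 and R4 this says that
\[
v(Q(w,w'))\le v(\exists Q(w))\le v(Q(w,wQ)).
\]
Hence $(\exists Q)^\Ican(w)=v(\exists Q(w))$, with witness $wQ$. For R1 and R2 it says that the positive axioms hold. One-node derivations show that the assertions hold.

Let $\Imc$ be a model and $\eta>0$. Set $\psi_\eta(a):=a^\Imc$, and recursively choose $\psi_\eta(wQ)$ such that
\[
Q^\Imc(\psi_\eta(w),\psi_\eta(wQ))\ge(\exists Q)^\Imc(\psi_\eta(w))-\eta.
\]
By induction on a derivation of $\gamma$, its value is at most $\liminf_{\eta\to0}\psi_\eta(\gamma)^\Imc$. For a leaf, this holds because $\Imc$ satisfies $\Amc$. For R1 and R2, it follows from the axiom and the continuity and monotonicity of $\otimes$. A step R3 loses nothing, and a step R4 loses at most $\eta$. Thus $v(\gamma)\le\liminf_{\eta\to0}\psi_\eta(\gamma)^\Imc$.

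If $\pi$ is a match for $\va$ in $\Ican$, then each $\psi_\eta\circ\pi$ is one in $\Imc$. By continuity, the degree of $\pi$ is at most $q^\Imc(\va)$. In a witnessed model, the same induction works with $\eta=0$.
\end{proof}

To a negative axiom $\nu$ of degree $e_\nu$ we associate the CQ $q_\nu$, which is $\exists y.\,B_1(y)\land\dots\land B_k(y)\land B(y)$ or $\exists y,y'.\,Q(y,y')\land Q'(y,y')$, according to its form. An interpretation $\Imc$ violates $\nu$ iff $e_\nu\otimes q_\nu^\Imc>0$.

\begin{corollary}\label{cor:can}
$\Omc$ is consistent iff $e_\nu\otimes q_\nu^\Ican=0$ for every negative axiom $\nu\in\Tmc$. In that case, the certain answers to a degree query or a TQ are its answers in $\Ican$.
\end{corollary}
\begin{proof}
If the condition holds, $\Ican$ is a witnessed model. If it fails for $\nu$, then by Proposition~\ref{prop:can} any model would violate $\nu$, so there is none. The claim on queries follows from the last two statements of that proposition.
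\end{proof}

\section{Rewriting Queries over Continuous t-norms}

A rewriting does not have to split the threshold among the atoms. It suffices to record which assertions and axioms are used, and to compare their t-norm with the threshold at the end. However, we must also record how often each one is used.

\begin{example}
Let $\Tmc$ contain $\langle\mathsf{Hostel}\sqsubseteq\mathsf{Cheap},0.8\rangle$ and $\langle\mathsf{Hostel}\sqsubseteq\exists\mathsf{offers},0.9\rangle$, and let $q(x)=\exists y.\,\mathsf{Cheap}(x)\land\mathsf{offers}(x,y)$. One way to satisfy $q$ has the value $0.8\otimes\mathsf{Hostel}(x)\otimes0.9\otimes\mathsf{Hostel}(x)$. Under the \L ukasiewicz t-norm, the assertion $\langle\mathsf{Hostel}(a),0.75\rangle$ gives $a$ the degree $0.2$. Merging the two equal atoms would wrongly give $0.45$.
\end{example}

Fix $\Tmc$ and a CQ $q$ with atoms $\alpha_1,\dots,\alpha_m$. A \emph{proof} of $q(\va)$ consists of a match $\pi$ for $\va$ into the words and a derivation $D_i$ of each $\pi(\alpha_i)$. Removing factors never lowers a value, so the next lemma shows that small proofs suffice.

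\begin{lemma}\label{lem:small}
One can compute from $\Tmc$ and $q$ a number $N$ with the following property. For every proof $(\pi,D_1,\dots,D_m)$ of $q(\va)$ there is a proof $(\pi',D'_1,\dots,D'_m)$ of $q(\va)$ with at most $N$ nodes, such that the factors of each $D_i'$ form a sub-multiset of those of $D_i$.
\end{lemma}
\begin{proof}
We first look at the shape of a derivation. A child of a concept fact at $w$ is a concept fact at $w$ or a role fact involving $w$. The child of a role fact is a role fact on the same pair of words or, if the pair is $\{w,wQ\}$, the fact $\exists Q(w)$. As leaves are ground, the pair of every role fact consists of individual names or has the form $\{w,wQ\}$. Say that a fact is \emph{below} $wQ$ if all its words have the prefix $wQ$. These observations imply:
\begin{quote}
($*$) Every branch that starts at a fact below $wQ$ reaches $\exists Q(w)$. Before it first does so, it contains only facts below $wQ$ and role facts on $\{w,wQ\}$.
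\end{quote}
Among the proofs of $q(\va)$ which satisfy the sub-multiset condition, let $(\pi',D'_1,\dots,D'_m)$ have the fewest nodes. Let $r$, $s$ and $g$ be the numbers of basic roles, basic concepts and terms of $q$.

We claim that $\pi'$ uses only words of depth at most $r+g$. Let $C$ be a connected component of the graph that the role atoms form on the terms of $q$. Depth changes by at most one along an edge, so the claim holds on $C$ if $\pi'(C)$ contains an individual name. Otherwise $C$ consists of existential variables, and $\pi'(C)$ is a connected part of the tree of words over one individual. Its shortest word $z$ is then a prefix of all the others, and it suffices to show that $z$ has depth at most $r$.

If not, a role repeats in $z$. So $z$ has prefixes $wQ$ and $w'Q$, where $wQ$ is a prefix of $w'$. All atoms of $C$ are mapped below $w'Q$. In their derivations, cut every branch at the first occurrence of $\exists Q(w')$. By ($*$), all words in the part containing the root have the prefix $w'$; replace this prefix by $w$. This turns steps into steps of the same weight, and each cut node into $\exists Q(w)$. The subtree formerly rooted at a cut node derives a fact below $wQ$. By ($*$) it properly contains a derivation of $\exists Q(w)$, which we attach at that node. After changing $\pi'$ on $C$ in the same way, we have a proof of $q(\va)$ with fewer nodes, whose derivations have only lost factors. This contradiction proves the claim.

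By minimality, no fact occurs twice on a branch, since the lower subtree could replace the upper one. Consider a branch of $D'_i$, and let $z$ be a longest word of its root. Each concept fact on the branch is at a prefix of $z$. Each role fact is on a pair $\{w,wQ\}$ with $w$ a prefix of $z$, or on a pair of individual names; in the latter case, the rest of the branch stays on this pair. A pair carries at most $r$ role facts, so the branch has at most $(r+g+1)(s+r^2)+r$ nodes. The number of children of a node is bounded in terms of $\Tmc$, which yields $N$.
\end{proof}

Only R4 lengthens words. Hence, up to renaming the individuals that do not occur in $q$, there are finitely many proofs with at most $N$ nodes, over all tuples $\va$. From each we form a \emph{pattern} $(\mathbf t;F_1,\dots,F_m)$: take $\va$ and the factors of the $m$ derivations, and replace the individuals not in $q$ by distinct variables. An \emph{instance for $\va$} is obtained from a pattern by substituting individual names for its variables, not necessarily injectively, so that $\mathbf t$ becomes $\va$.

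\begin{theorem}\label{thm:rew}
For every continuous t-norm, ABox $\Amc$ and tuple $\va$,
\[
q^\Ican(\va)=\max\{\Amc(F_1)\otimes\dots\otimes\Amc(F_m)\mid(\va;F_1,\dots,F_m)\text{ is an instance}\},
\]
where $\max\emptyset=0$. The TQ $\exists\mathbf y.\bigwedge_i(\alpha_i\ge d_i)$ has the answer $\va$ in $\Ican$ iff some instance for $\va$ satisfies $\Amc(F_i)\ge d_i$ for all $i$.
\end{theorem}
\begin{proof}
A map on individual names which fixes those in $q$ turns proofs into proofs when it is applied to the first letter of each word. So every instance for $\va$ comes from a proof of $q(\va)$, whose match satisfies $v(\pi(\alpha_i))\ge\Amc(F_i)$ for all $i$.

Conversely, let $\pi$ be a match for $\va$ with all $v(\pi(\alpha_i))>0$; no other match matters for either claim. For each $\eta>0$, choose derivations of the $\pi(\alpha_i)$ whose values are within $\eta$ of these suprema. Lemma~\ref{lem:small} gives an instance with $\Amc(F_i)\ge v(\pi(\alpha_i))-\eta$ for all $i$. As there are finitely many patterns and assertions, the instances have only finitely many vectors of values. One of them therefore satisfies these inequalities with $\eta=0$. Both claims follow.
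\end{proof}

\section{Answering Queries over \L ukasiewicz Ontologies}

Theorem~\ref{thm:rew} reduces our reasoning tasks to polynomially many tests, each on a fixed number of degrees. For the \L ukasiewicz t-norm and its ordinal sums, these tests only need addition.

\begin{theorem}\label{thm:upper}
Under a linear t-norm, deciding consistency and answering degree queries and TQs over \DLC{} ontologies are in \AC{} in data complexity. The circuits are uniform if the degrees in the TBox, the thresholds and the endpoints of the summands are rational.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:can}, a tuple is a certain answer iff the ontology is inconsistent or the tuple is an answer in $\Ican$. Apply Theorem~\ref{thm:rew} to the query and to each $q_\nu$. Only instances over the $n$ input individuals can have a positive value, and there are $n^{O(1)}$ of them. Thus both conditions are disjunctions of polynomially many fixed-size conjunctions of tests
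\[
x_1\otimes\dots\otimes x_k\ge d\qquad\text{or}\qquad x_1\otimes\dots\otimes x_k>0,
\]
together with equality tests on the candidate answer. Here $k$ is bounded, and each $x_j$ is a constant or an entry of the input table.

We evaluate these tests by T1 and T2, where now $f(x)=\max\{u-x,0\}$. Since
\[
\sum_j\max\{u-x_j,0\}=\max_{J\subseteq\{1,\dots,k\}}\sum_{j\in J}(u-x_j),
\]
each test is a fixed conjunction of comparisons between a sum of at most $k$ input numbers and a real constant. The sum is computed in \AC. As it is a multiple of $2^{-n}$, the constant can be rounded in the appropriate direction and built into the circuit. If the constant is rational, we instead multiply both sides by its denominator, which takes a fixed number of additions and is uniform.
\end{proof}

For the \L ukasiewicz t-norm itself, the value of an instance is $\max\{0,1-\sum_j(1-x_j)\}$. We can compare it with a threshold from the input, or maximize it over all instances.

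\begin{corollary}
Under the \L ukasiewicz t-norm, and for a \DLC{} TBox with rational degrees, consistency, degree queries and TQs are in uniform \AC{} in data complexity, even if the thresholds are given in binary as part of the input. If the degrees in the TBox have finite binary expansions, the exact degree of each answer to a CQ over a consistent ontology is computable in uniform \AC.
\end{corollary}

\section{Non-linear t-norms}

We now show that curvature of a generator allows a query to compare one number with the square of another. The following variant of Buss's result \cite{Buss92} is proved in Appendix~\ref{app:sq}.

\begin{lemma}\label{lem:sq}
Deciding whether $X^2\le Z$ for natural numbers $X,Z$ in binary is \TC-hard under uniform reductions, and so is the complementary problem.
\end{lemma}
In the reductions below, $X,Z<2^n$, and by padding we may assume that $n$ exceeds any fixed constant. We write $Z':=Z+\frac12$. Then $|X^2-Z'|\ge\frac12$, and $X^2\le Z$ iff $X^2<Z'$.

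If $f''(t)\ne0$, then $f(t+\varepsilon X)+f(t-\varepsilon X)$ contains the term $f''(t)\varepsilon^2X^2$. The difficulty is that $f''(t)$ is an arbitrary real number, and we cannot expect an \AC{} reduction to multiply $Z$ by it. We therefore let $Z$ enter through a second square, where it receives the same coefficient.

\begin{proposition}\label{prop:hard}
Let $f$ be the generator of a summand $(\ell,u)$. Suppose that $f$ is three times continuously differentiable near some $t\in(\ell,u)$ with $f''(t)\ne0$ and $5f(t)<f(\ell)$. Then, for some rational $d$, the degree query
\[
\bigl(A_1(x)\land\dots\land A_5(x)\bigr)\ge d
\]
is \TC-hard over the empty TBox. If also $\ell=0$ and $f(0)<\infty$, then consistency is \TC-hard for a \DLC{} TBox with one axiom.
\end{proposition}
\begin{proof}
The hypotheses persist under small changes of $t$, and $d:=f^{-1}(5f(t))\in(\ell,t)$ is continuous and strictly increasing in $t$. So we may assume that $d$ is rational. We use the ABox $\{\langle A_j(a),x_j\rangle\mid1\le j\le5\}$, with all $x_j$ close to $t$. By T1, $a$ is a certain answer iff $\sum_jf(x_j)\le5f(t)$.

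Let $\kappa:=f''(t)$. Given $X,Z<2^n$, set $K:=2^{2n}$, $\varepsilon:=2^{-7n}$ and $Y:=K-Z'/(2K)$. Then $0\le X,Y\le K$, and
\[
X^2+Y^2=K^2+X^2-Z'+O(2^{-2n}).
\]
Consider the degrees
\begin{gather*}
x_1:=t+\varepsilon X,\quad x_2:=t-\varepsilon X,\quad x_3:=t+\varepsilon Y,\quad x_4:=t-\varepsilon Y,\\
x_5:=f^{-1}\bigl(f(t)-\kappa\varepsilon^2K^2\bigr).
\end{gather*}
Since $\varepsilon K=2^{-5n}$, they are defined for large $n$ and tend to $t$. By Taylor's theorem, $f(t+\delta)+f(t-\delta)=2f(t)+\kappa\delta^2+O(|\delta|^3)$. As $\varepsilon^3K^3=\varepsilon^22^{-n}$, we obtain
\begin{equation}\label{eq:gap}
\sum_{j=1}^5f(x_j)-5f(t)=\kappa\varepsilon^2\bigl(X^2-Z'+O(2^{-n})\bigr),
\end{equation}
where the implied constant depends only on $f$ and $t$.

To obtain finite expansions, truncate $x_5$, and the summand $t$ in $x_1,\dots,x_4$, after $15n$ digits. As $f$ is Lipschitz near $t$, the sum changes by $O(2^{-15n})=O(\varepsilon^22^{-n})$, so \eqref{eq:gap} still holds. The two truncated numbers depend only on $n$, and are built into the circuit. The five degrees are then computed from $X$ and $Z$ by shifts, additions and subtractions.

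For large $n$, the right-hand side of \eqref{eq:gap} is non-zero and has the sign of $\kappa(X^2-Z')$. Hence the query decides $X^2\le Z$ if $\kappa>0$, and its complement if $\kappa<0$. Lemma~\ref{lem:sq} gives the first claim.

For the second, take the axiom $\langle A_1\sqcap\dots\sqcap A_4\sqsubseteq\neg A_5,e\rangle$ with $f(e)=f(0)-5f(t)$. By T2, the same ABox is inconsistent with it iff $\sum_jf(x_j)<5f(t)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\otimes$ be an analytic t-norm. The following hold in data complexity, with the degrees in the ABox written in binary.
\begin{enumerate}
\item If $\otimes$ is linear, then all degree queries and TQs over all \DLC{} TBoxes are in \AC.
\item Otherwise, some degree query over the empty TBox and some TQ over a \DLC{} TBox are \TC-hard, and hence not in \AC.
\item If $\otimes$ has a summand $(0,u)$ whose generator is bounded and not affine, then consistency is \TC-hard for some \DLC{} TBox. Otherwise, it is in \AC{} for all of them.
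\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:upper}. Suppose that a generator $f$ on $(\ell,u)$ is not affine. Then the zeros of the analytic function $f''$ are isolated, and $f(t)\to0$ as $t\to u$. So some $t$ satisfies the hypotheses of Proposition~\ref{prop:hard}. This gives the lower bounds for degree queries and consistency. For TQs, use the query $A(x)\ge d$, the axiom $\langle A_1\sqcap\dots\sqcap A_5\sqsubseteq A,1\rangle$ and the same ABoxes.

For the remaining upper bound, recall that consistency needs only the test T2. If there is no summand $(0,u)$, or its generator has $f(0)=\infty$, this test asks whether all $x_j>0$. If the generator is affine, the test is evaluated as in Theorem~\ref{thm:upper}.
\end{proof}

For instance, the continuous members of the Frank, Hamacher, Yager and Schweizer--Sklar families \cite{KlMP00} are analytic. Among them, only the G\"odel and \L ukasiewicz t-norms keep all degree queries in \AC. It is customary to study t-norms up to isomorphism, but this would hide the dichotomy.

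\begin{example}\label{exa:iso}
The t-norm with generator $(1-x)^2$ on $[0,1]$ is isomorphic to the \L ukasiewicz t-norm, yet it has a \TC-hard degree query.

Conversely, let $f(2^{-j})=j$ for $j\ge0$, let $f$ be affine between these points, and let $f(0)=\infty$; this is Mitchell's approximation of $-\log_2$ \cite{Mitc62}. The resulting t-norm is isomorphic to the product. On each interval $[d,1]$ with $d>0$, the function $f$ is the maximum of finitely many affine functions with integer coefficients. So T1 is again a fixed conjunction of linear inequalities, and T2 only tests positivity. As in Theorem~\ref{thm:upper}, all degree queries are in \AC. Thus Theorem~\ref{thm:main} fails without a regularity assumption on the generators.
\end{example}

\subsection*{A short note on the encoding of degrees}

Our lower bounds use long numerals, and they have to. If degrees have $O(\log n)$ digits, each test in the proof of Theorem~\ref{thm:upper} is a lookup in a table of polynomial size, and every continuous t-norm gives non-uniform \AC. If degrees are instead given as fractions of binary integers, then already \L ukasiewicz consistency is \TC-hard. Indeed, for $X\ge1$ the assertions $\langle A(a),X/2^n\rangle$ and $\langle A'(a),1-Z/(2^nX)\rangle$ are consistent with $\langle A\sqsubseteq\neg A',1\rangle$ iff $X^2\le Z$.

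\section{Degree Queries over Product Semantics}

Theorem~\ref{thm:main} shows that some queries are hard under the product t-norm. We now determine which ones. Throughout this section $\otimes$ is the product, and $\Tmc$ is a \DLC{} TBox with rational degrees. We discard axioms of degree $0$, and write $\deg(\Amc,\va)$ for $q^\Ican(\va)$.

The value of an instance is now a non-constant monomial $c\prod_\gamma\Amc(\gamma)^{m_\gamma}$ with a rational coefficient $c\in(0,1]$. By Corollary~\ref{cor:can} and Theorem~\ref{thm:rew}, consistency depends only on which ground atoms have a positive degree, and is in uniform \AC. Degree queries are in uniform \TC, whether the threshold is a fixed rational or part of the input. For the lower bounds we need a reduction that varies only two numbers.

\begin{lemma}\label{lem:mono}
Let $x_0,y_0\in(0,1)$ be rational, let $U$ be a neighbourhood of $(x_0,y_0)$, and let $m\ge1$ and $k\ne0$ be integers with $m+k>0$. There is a uniform \AC{} function which maps $(X,Z)$ to a pair $(x,y)\in U$ of binary expansions such that $x^my^k-x_0^my_0^k$ has the sign of $k(Z'-X^2)$.
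\end{lemma}
\begin{proof}
Let $M$ be a common denominator of $x_0$ and $y_0$. Set $\varepsilon:=M2^{-4n}$, $\mu:=m(m+k)/2$, and
\[
x:=x_0+x_0k\varepsilon X,\qquad y:=y_0+y_0(-m\varepsilon X+\mu\varepsilon^2Z').
\]
We expand using $\ln(1+\delta)=\delta-\delta^2/2+O(|\delta|^3)$. The terms linear in $X$ cancel, and
\begin{align*}
m\ln\frac{x}{x_0}+k\ln\frac{y}{y_0}
&=k\mu\varepsilon^2Z'-\frac{mk^2+km^2}{2}\,\varepsilon^2X^2+O(\varepsilon^32^{3n})\\
&=k\mu\varepsilon^2\bigl(Z'-X^2+O(2^{-n})\bigr).
\end{align*}
By the choice of $M$, the differences $x-x_0$ and $y-y_0$ are fixed integer combinations of shifts of $X$ and $2Z+1$. We add them to $x_0$ and $y_0$ truncated after $9n$ digits. These digits are eventually periodic, so the computation is in uniform \AC. Truncation changes the displayed expression by $O(2^{-9n})=O(\varepsilon^22^{-n})$. For large $n$, the pair thus lies in $U$ and the sign is as claimed.
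\end{proof}

The case $m=k=1$ shows that $(A(x)\land A'(x))\ge d$ over the empty TBox is \TC-complete for every rational $d\in(0,1)$. With $d=0.9$, this is the query that Pasi and Pe\~naloza use to illustrate their open problem. We show next that a combination of two assertions is the only obstacle to answering a query in \AC{} for all fixed thresholds.

\begin{definition}[simple and proportional pairs]
The pair $(\Tmc,q)$ is \emph{simple} if
\[
\deg(\Amc,\va)=\max_{\beta\in\Amc}\deg(\{\beta\},\va)
\]
for all $\va$ and all $\Amc$ consistent with $\Tmc$. It is \emph{proportional} if, in addition, $\deg(\{\langle\gamma,x\rangle\},\va)=x\cdot\deg(\{\langle\gamma,1\rangle\},\va)$ for all $\va$, all $x\in(0,1]$, and all $\gamma$ such that $\langle\gamma,1\rangle$ is consistent with $\Tmc$.
\end{definition}

\begin{theorem}\label{thm:prod}
Under the product t-norm, let $\Tmc$ be a \DLC{} TBox with rational degrees and $q$ a CQ. The data complexity of $q\ge d$ over $\Tmc$ is as follows.
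\begin{enumerate}
\item If $(\Tmc,q)$ is proportional, it is in uniform \AC, even when $d$ is part of the input.
\item If $(\Tmc,q)$ is simple but not proportional, it is in \AC{} for every fixed $d$, and \TC-complete when $d$ is part of the input.
\item If $(\Tmc,q)$ is not simple, it is \TC-complete for some fixed rational $d$.
\end{enumerate}
The reductions are uniform and produce only consistent ontologies. It is decidable which case applies.
\end{theorem}
\begin{proof}
Membership in \TC{} and the consistency test were discussed above. Call an instance \emph{pure} if all the atoms among its factors are the same ground atom $\gamma$. Its value is then $c\,\Amc(\gamma)^m$. Over a single assertion, only pure instances can have a positive value. So $(\Tmc,q)$ is simple iff, over consistent ABoxes, the maximum in Theorem~\ref{thm:rew} can be restricted to pure instances.

In the first case, $\deg(\Amc,\va)$ is the maximum of $c\,\Amc(\gamma)$ over the pure instances for $\va$. After clearing the denominator of $c$, each test $c\,\Amc(\gamma)\ge d$ needs a fixed number of additions.

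In the second case, for fixed $d$ we compare $\Amc(\gamma)$ with the constant $(d/c)^{1/m}$ for each pure instance, which is in \AC. For hardness, choose $\gamma$ and $\va$ that violate proportionality. The function $x\mapsto\deg(\{\langle\gamma,x\rangle\},\va)$ is a maximum of finitely many monomials, so it is continuous and has finitely many monomial pieces. If all pieces had exponent $1$, continuity would force them to have the same coefficient, contrary to our choice. Hence it equals $cx^m$ with $m\ge2$ on an open subinterval of $(0,1)$. Take a rational $x_0$ in this interval, and let $y_0:=cx_0^m$. For $x$ near $x_0$, the degree reaches a threshold $y>0$ iff $x^my^{-1}\ge x_0^my_0^{-1}$. Lemma~\ref{lem:mono} with $k=-1$ and Lemma~\ref{lem:sq} give hardness.

In the third case, take a counterexample $(\Amc,\va)$ to simplicity, and let $S$ be the set of ground atoms with a positive degree in $\Amc$. Every vector in $(0,1]^S$ defines a consistent ABox, and the degree of $\va$ is the maximum of finitely many monomials in this vector. The vectors in $(0,1)^S$ at which some non-pure monomial exceeds all pure ones form an open set, which is non-empty by continuity. Two distinct monomials agree only on a closed nowhere dense set. So this open set contains a point with finite binary expansions at which distinct monomials have distinct values. Near that point, the degree equals a single monomial involving at least two variables, say with exponents $m,k\ge1$. Let $d$ be its value at the point, and $x_0,y_0$ the values of these two variables. If we keep all other degrees fixed, then near $(x_0,y_0)$ the query holds iff $x^my^k\ge x_0^my_0^k$. Lemmas~\ref{lem:mono} and~\ref{lem:sq} apply again.

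Finally, a counterexample to simplicity remains one when the ABox is restricted to the atoms of a best instance. This bounds $|S|$, and leaves finitely many pairs $(S,\va)$ up to renaming the individuals not in $q$. For each pair we can check consistency and compute the monomials. The existence of degrees violating simplicity is then a first-order sentence over the ordered field of reals, and is decidable \cite{Tars51}. The same argument with $|S|=1$ decides proportionality.
\end{proof}

\begin{example}
All three cases occur. The query $A(x)$ is proportional over every \DLR{} TBox, because derivations have only one leaf. Over the empty TBox, $\exists y,y'.\,A(y)\land A(y')$ has degree $\max_a\Amc(A(a))^2$, so it is simple but not proportional. The query $A(x)\land A'(x)$ over the empty TBox is not simple.
\end{example}

\section{Conclusions}

We have shown that, with degrees written in binary, the \AC{} bound known for the G\"odel t-norm extends to all linear t-norms. It covers consistency and degree queries, and survives conjunctions on the left-hand side of axioms. Among the analytic t-norms, the bound for degree queries holds for no others. In particular, the \L ukasiewicz t-norm, often the hardest choice in fuzzy DLs, is here provably easier than the product. For the product t-norm and rational TBoxes, we can decide whether a query is in \AC{} for all thresholds or is \TC-complete for some.

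Several questions remain. We have not classified the t-norms with non-analytic generators, and Example~\ref{exa:iso} shows that they need a different criterion. The third case of Theorem~\ref{thm:prod} provides a hard threshold, but does not classify every threshold. Finally, we made no attempt to keep the rewriting small, and an implementation would need a goal-directed way to generate the patterns.

\begin{thebibliography}{99}
\bibitem{ACKZ09} A.~Artale, D.~Calvanese, R.~Kontchakov, and M.~Zakharyaschev. The DL-Lite family and relations. \emph{J.~Artificial Intelligence Research} 36:1--69, 2009.
\bibitem{BMPT16} S.~Borgwardt, T.~Mailis, R.~Pe\~naloza, and A.-Y.~Turhan. Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies. \emph{J.~Data Semantics} 5(2):55--75, 2016.
\bibitem{BBPT22} C.~Bourgaux, P.~Bourhis, L.~Peterfreund, and M.~Thomazo. Revisiting semiring provenance for Datalog. In \emph{Proc.\ KR}, 2022. arXiv:2202.10766.
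\bibitem{BoOP26} C.~Bourgaux, A.~Ozaki, and R.~Pe\~naloza. Semiring provenance for lightweight description logics. \emph{J.~Artificial Intelligence Research} 87, Article 34, 2026.
\bibitem{Buss92} S.~R.~Buss. The graph of multiplication is equivalent to counting. \emph{Information Processing Letters} 41:199--201, 1992.
\bibitem{CDL+07} D.~Calvanese, G.~De Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. \emph{J.~Automated Reasoning} 39(3):385--429, 2007.
\bibitem{FuSS84} M.~Furst, J.~B.~Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory} 17:13--27, 1984.
\bibitem{Haje05} P.~H\'ajek. Making fuzzy description logic more general. \emph{Fuzzy Sets and Systems} 154(1):1--15, 2005.
\bibitem{KlMP00} E.~P.~Klement, R.~Mesiar, and E.~Pap. \emph{Triangular Norms}. Kluwer, 2000.
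\bibitem{LSWG24} M.~Lanzinger, S.~Sferrazza, P.~A.~Wa{\l}\c{e}ga, and G.~Gottlob. Fuzzy Datalog$^\exists$ over arbitrary t-norms. arXiv:2403.02933, 2024.
\bibitem{LuSa22} C.~Lutz and L.~Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic $\mathcal{EL}$. \emph{Artificial Intelligence} 308, 2022.
\bibitem{MaTu14} T.~Mailis and A.-Y.~Turhan. Employing DL-Lite$_R$-reasoners for fuzzy query answering. In \emph{Proc.\ JIST}, 2014.
\bibitem{Mitc62} J.~N.~Mitchell. Computer multiplication and division using binary logarithms. \emph{IRE Trans.\ Electronic Computers} EC-11(4):512--517, 1962.
\bibitem{PSST07} J.~Z.~Pan, G.~Stamou, G.~Stoilos, and E.~Thomas. Expressive querying over fuzzy DL-Lite ontologies. In \emph{Proc.\ DL}, 2007.
\bibitem{PaPe23} G.~Pasi and R.~Pe\~naloza. Answering fuzzy queries over fuzzy DL-Lite ontologies. \emph{Theory and Practice of Logic Programming} 23(3):594--623, 2023. arXiv:2111.11779.
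\bibitem{Stra06} U.~Straccia. Towards top-$k$ query answering in description logics: The case of DL-Lite. In \emph{Proc.\ JELIA}, 2006.
\bibitem{Stra14} U.~Straccia. On the top-$k$ retrieval problem for ontology-based access to databases. Springer, 2014. doi:10.1007/978-3-319-00954-4\_5.
\bibitem{Tars51} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Voll99} H.~Vollmer. \emph{Introduction to Circuit Complexity}. Springer, 1999.
\end{thebibliography}

\appendix

\section{\TC-Hardness of Comparing with a Square}\label{app:sq}

Buss \cite{Buss92} proved that counting reduces to the graph of multiplication. We need the corresponding statement for squares, and prove it here for completeness. The idea is to place the input bits so far apart that the cross terms of the square do not collide. Everything in the square except the number of ones can then be written down directly.

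\begin{proof}[Proof of Lemma~\ref{lem:sq}]
Given bits $b_1,\dots,b_n$ and a number $k\le n$, deciding whether $\sum_ib_i\le k$ is \TC-hard, and so is its complement, since either one simulates majority gates. We construct $X$ and $Z$ such that $X^2\le Z$ iff $\sum_ib_i\le k$.

Let $s_i:=i+4ni^2$ and $L:=s_n$. Dividing $s_i+s_j$ by $4n$ gives the quotient $i^2+j^2$ and the remainder $i+j$, so this sum determines the multiset $\{i,j\}$. It follows that, for $i\ne j$, the difference $s_i-s_j$ determines the pair $(i,j)$. Set
\[
X:=\sum_ib_i\bigl(2^{L+s_i}+2^{L-s_i}\bigr).
\]
Expanding gives $X^2=V+2^{2L+1}\sum_ib_i$, where
\begin{align*}
V:={}&\sum_ib_i2^{2L+2s_i}+\sum_ib_i2^{2L-2s_i}+\sum_{i\ne j}b_ib_j2^{2L+1+s_i-s_j}\\
&+\sum_{i<j}b_ib_j2^{2L+1+s_i+s_j}+\sum_{i<j}b_ib_j2^{2L+1-s_i-s_j}.
\end{align*}
Within $X$, and within each of these five sums, the exponents are distinct natural numbers of size $O(n^3)$, given by fixed polynomials in $i$, $j$ and $n$. So every binary digit of these six numbers is $0$, an input bit, or the conjunction of two input bits, and they are computable in uniform \AC. The same holds for $Z:=V+2^{2L+1}k$, which needs five more additions. Finally, $X^2-Z=2^{2L+1}(\sum_ib_i-k)$.
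\end{proof}

\end{document}
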